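# Estimation of a pseudo-periodic function in Gaussian noise with an unknown doubling spectral measure

Claude

*Autonomous unpublished manuscript*

## 1. Statistical problem

A signal $s(t)=\sum_{u\in\Lambda}a(u)e^{iut}$ from a known set $\mathscr L_*$ is observed on $[-T,T]$ in additive noise,
$$dY(t)=s(t)\,dt+dX(t).$$
Let $\mathscr D_T$ be the space of infinitely differentiable functions supported in $[-T,T]$. The data are the variables
$$\mathbf y[\varphi]=\int\varphi\,dY=\sum_{u\in\Lambda}a(u)\widehat\varphi(u)+\mathbf x[\varphi],\qquad \varphi\in\mathscr D_T,\quad \widehat\varphi(x)=\int\varphi(t)e^{itx}dt .$$
Since the signal is complex, we take the noise to be centred, circularly symmetric complex Gaussian, with
$$\mathbf E|\mathbf x[\varphi]|^2=\int|\widehat\varphi|^2d\mu .$$
The spectral measure $\mu$ is unknown. It is nonzero, has at most polynomial growth, and need not have a density.

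The risk of an estimator and the minimax risk are
$$R(\widehat s_T,\mathscr L_*)=\sup_{s\in\mathscr L_*}\mathbf E\|\widehat s_T-s\|_{\mathscr L}^2,\qquad R(T,\mathscr L_*)=\inf_{\widehat s_T}R(\widehat s_T,\mathscr L_*),$$
where $\|s\|^2_{\mathscr L}=\sup_x\int_x^{x+1}|s|^2dt$. The infimum runs over all estimators with values in $\mathscr L_*$, including those that use $\mu$. We seek an estimator that does not use $\mu$ and keeps the ratio $\rho=R(\widehat s_T,\mathscr L_*)/R(T,\mathscr L_*)$ bounded.

Solev [1] announced such a bound for large $T$ under three hypotheses: the gaps of $\Lambda$ are at least $\kappa>0$, the coefficients lie in a Sobolev ellipsoid, and $d\mu=f\,dx$ satisfies the Muckenhoupt condition
$$\frac1{|I|}\int_If\cdot\frac1{|I|}\int_I\frac1f\le K \tag{1}$$
on all intervals $I$. His later papers treat adaptive estimation [2] and bound the minimax risk under (1), its local versions and another spectral condition [3–5]. Reshetov [6] studied quadratically convex sets in the related sequence model.

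We weaken all three hypotheses (Theorem 1).

* **Noise.** The measure $\mu$ may be any doubling measure, and a local condition at the points of $\Lambda$ already suffices. Zeros of any finite order on $\Lambda$ are allowed, as are singular doubling measures.
* **Frequencies.** The set $\Lambda$ may be a union of $N$ sets, each with gaps at least $\kappa$. Its own gaps may tend to zero.
* **Coefficients.** The ellipsoid may be replaced by any closed, bounded, solid set that is quadratically convex or is defined by one additive constraint. For $N>1$ we also need the regularity condition (5), which Sobolev ellipsoids satisfy.

The bound holds for every $T\ge4\pi N/\kappa$. Under the hypotheses of [1] it gives $\rho\le c(1+1/\kappa)K$ with an absolute constant $c$. Conversely, doubling is necessary for our estimator to have a bounded ratio uniformly in $\Lambda$, $\mathscr L_*$ and $T$ (Theorem 2). To our knowledge, the earlier results cover neither general doubling measures nor non-separated $\Lambda$. We also show that the stopping rule printed in [1] can have an unbounded ratio, and we correct it.

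Throughout, $c$ denotes absolute positive constants and $c_N$ constants depending only on $N$. For vectors, $\|\cdot\|$ is the $\ell^2$ norm, and moduli, minima and inequalities are taken coordinatewise.

## 2. Parametric set $\mathscr L_*$

We assume that $\Lambda$ is a disjoint union $\Lambda_1\cup\dots\cup\Lambda_N$, that distinct points of each $\Lambda_j$ are at distance at least $\kappa$, and that
$$T\ge4\pi N/\kappa. \tag{2}$$

Ingham's inequality [7] states that, for a set $\Gamma$ with gaps at least $\kappa$ and for $r=2\pi/\kappa$,
$$c^{-1}\|a\|^2\le\frac1{2r}\int_{-r}^r\Big|\sum_{v\in\Gamma}a(v)e^{ivt}\Big|^2dt\le c\|a\|^2 .$$
Applying its upper bound to each $\Lambda_j$ gives the right half of
$$\|a\|^2\le\|s\|^2_{\mathscr L}\le cN(1+1/\kappa)\|a\|^2. \tag{3}$$
The left half holds for finite sums because $\|a\|^2$ is the mean value of $|s|^2$, and then in general by continuity.

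These two norms are equivalent only for such $\Lambda$. Indeed, if $n$ frequencies lie in a unit interval, the sum of their exponentials has $\|a\|^2=n$ and $\|s\|^2_{\mathscr L}\ge n^2\cos^2\frac12$. Equivalence therefore bounds $n$, which makes $\Lambda$ a finite union of separated sets.

The set $\mathscr L_*$ consists of the signals with $a\in\Theta$. Here $\Theta\subset\ell^2(\Lambda)$ is nonempty, closed, bounded and *solid*: if $b\in\Theta$ and $|a|\le|b|$, then $a\in\Theta$. We call such a set *admissible* if it has one of the following two properties.

**(Q)** The set $\{|a|^2:a\in\Theta\}$ is convex.

**(A)** $\Theta=\{a:\sum_u\omega_u(|a(u)|)\le1\}$, where the functions $\omega_u:[0,\infty)\to[0,\infty]$ are nondecreasing and $\omega_u(0)=0$.

Type (A) includes the vectors with at most $k$ nonzero coordinates, each of modulus at most $C$. It also includes the sets
$$\sum_{u\in\Lambda}|a(u)|^p(1+|u|)^{\beta p}\le C,\qquad 0<p\le2,\quad\beta\ge0. \tag{4}$$
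For $p=2$ this is the Sobolev ellipsoid of [1], which has both properties.

Frequencies closer than $1/T$ are hard to tell apart. To measure this, put
$$B_u=\{v\in\Lambda:|v-u|<1/T\},\qquad \Delta_u=\prod_{v\in B_u\setminus\{u\}}\frac1{T|u-v|}.$$
By (2), each $B_u$ has at most $N$ points, and for fixed $j$ the sets $B_u$, $u\in\Lambda_j$, are disjoint. We require a number $L\ge1$ such that
$$b\in\Theta\ \text{ and }\ L|a(v)|\le\max_{u\in B_v}|b(u)|\ \text{ for all }v\quad\Longrightarrow\quad a\in\Theta. \tag{5}$$
For $N=1$ this always holds with $L=1$, and $\Delta_u=1$. The sets (4) satisfy it for every $N$ with $L=N^{1/p}(1+1/T)^\beta$. To check this, bound the $p$th power of the maximum by the sum of $p$th powers, and use $1+|v|\le(1+1/T)(1+|u|)$.

## 3. Class $\mathscr K$ of spectral measures

Let $J_x=[x-\frac1{3T},x+\frac1{3T}]$, and define
$$m_u^+=\int e^{-\sqrt{T|x-u|}}\,d\mu(x),\qquad m_u^-=\inf_{x\in\mathbb R}e^{\sqrt{T|x-u|}}\mu(J_x).$$
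For given $\Lambda$ and $T$, the class $\mathscr K(D)$ consists of the measures with
$$m_u^+\le D\,m_u^-\qquad\text{for all }u\in\Lambda .$$
For these measures $0<m_u^+<\infty$ and
$$\tfrac12\mu(J_u)\le m_u^+\le D\mu(J_u). \tag{6}$$
A measure is *doubling* if $\mu(2I)\le K_0\mu(I)$ for every closed interval $I$, where $2I$ is the concentric interval of twice the length.

**Proposition 1.** *Suppose that*
$$\mu(I)\le K(|I|/|J|)^d\mu(J) \tag{7}$$
*for all closed intervals $J\subset I$ with $I$ centred at a point of $\Lambda$. Then $\mu\in\mathscr K(c(d)K)$ for every $T$. Condition (7) holds in each of these cases:*

*(a) $\mu$ is doubling, with $K=K_0^2$ and $d=\log_2K_0$;*

*(b) $d\mu=f\,dx$ and (1) holds on the intervals centred at points of $\Lambda$, with $d=2$.*

*Proof.* Fix $u\in\Lambda$ and $x\in\mathbb R$, and put $z=T|x-u|$. For $r\ge1$, the interval with centre $u$ and half-length $(r+z)/T$ contains $J_x$. Hence
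$$\mu([u-r/T,u+r/T])\le K(3r)^d(1+z)^d\mu(J_x).$$
Multiply by $e^{-\sqrt{r-1}}$ and sum over $r=1,2,\dots$. Since $(1+z)^de^{-\sqrt z}$ is bounded, we get $m_u^+\le c(d)Ke^{\sqrt z}\mu(J_x)$, as required.

In case (a), $I\subset2^kJ$ for an integer $k\le2+\log_2(|I|/|J|)$. In case (b), the Cauchy–Schwarz inequality gives $|J|^2\le\mu(J)\int_If^{-1}\le K|I|^2\mu(J)/\mu(I)$. ∎

The next two propositions show that, for $\mu\in\mathscr K(D)$, the noise level at the frequency $u$ is of order $\Delta_u^2\mu(J_u)$. For one frequency they are the counterpart of the Christoffel function estimates of Mastroianni and Totik [8] for doubling weights. Divided differences are a standard tool for close frequencies [9], and smooth windows are a standard remedy for spectral leakage. As we recall, a conjugate system on a short interval is convolved with a rectangular window in Solev's later work.

We first fix the window. Take $\varepsilon_k$ proportional to $k^{-3/2}$ with $\sum\varepsilon_k=1/4$, and set
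$$h_0(x)=\prod_{k\ge1}\Big(\frac{\sin\varepsilon_kx}{\varepsilon_kx}\Big)^2 .$$
This is the Fourier transform of a probability measure on $[-\frac12,\frac12]$. Each factor with $\varepsilon_k|x|\ge e$ is at most $e^{-2}$, so $h_0(x)\le c\exp(-|x|^{2/3}/c)$. Let $h$ be the convolution of $h_0$ with $e^{-x^2}$, normalized by $h(0)=1$. Then $h$ is the Fourier transform of a probability density in $\mathscr D_{1/2}$, and
$$0<h(x)\le\min\big(1,ce^{-\sqrt{|x|}}\big). \tag{8}$$

**Proposition 2.** *There are functions $\psi_u\in\mathscr D_T$, independent of $\mu$, such that $\widehat\psi_u(v)=\delta_{uv}$ for $u,v\in\Lambda$ and*
$$\int|\widehat\psi_u|^2d\mu\le c_N\Delta_u^2m_u^+ .$$

*Proof.* The set $\Gamma_j=\{u\}\cup\{v\in\Lambda_j:|v-u|\ge\kappa\}$ has gaps at least $\kappa$. By Ingham's inequality and the Riesz representation theorem, there is a function supported in $[-2\pi/\kappa,2\pi/\kappa]$, of $L^1$ norm at most $c$, whose Fourier transform $G_j$ equals $\delta_{uv}$ at $v\in\Gamma_j$. If $\Gamma_j=\{u\}$, we take $G_j\equiv1$ instead. In both cases $|G_j|\le c$ on $\mathbb R$. Define
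$$\widehat\psi_u(x)=h(T(x-u))\prod_{j=1}^NG_j(x)\prod_{v\in\Lambda,\ 0<|v-u|<\kappa}\frac{x-v}{u-v}.$$
This function takes the required values on $\Lambda$. Multiplication by a polynomial acts on $\psi_u$ as a differential operator. So $\psi_u$ is smooth and vanishes for $|t|>T/2+2\pi N/\kappa$, and $\psi_u\in\mathscr D_T$ by (2).

The last product has at most $2N$ factors, and each satisfies
$$\Big|\frac{x-v}{u-v}\Big|\le(1+T|x-u|)\max\Big(1,\frac1{T|u-v|}\Big).$$
With (8) this gives $|\widehat\psi_u(x)|^2\le c_N\Delta_u^2e^{-\sqrt{T|x-u|}}$. ∎

**Proposition 3.** *For every $u\in\Lambda$ there is a unit vector $d_u\in\ell^2(\Lambda)$, supported in $B_u$, such that*
$$\Delta_u^2m_u^-\Big|\sum_vd_u(v)\widehat\varphi(v)\Big|^2\le c_N\int|\widehat\varphi|^2d\mu\qquad\text{for all }\varphi\in\mathscr D_T .$$

*Proof.* The function $G(x)=\widehat\varphi(x)h(T(x-u))$ is the Fourier transform of an element of $\mathscr D_{3T/2}$. Let $|G|$ attain its maximum $M$ on $\mathbb R$ at $x_0$. Bernstein's inequality gives $|G^{(k)}|\le(3T/2)^kM$ on $\mathbb R$. In particular $|G|\ge M/2$ on $J_{x_0}$. By (8), $|\widehat\varphi|\ge c^{-1}Me^{\sqrt{T|x_0-u|}}$ on that interval, and therefore
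$$M^2m_u^-\le c\int|\widehat\varphi|^2d\mu. \tag{9}$$

Let $n\le N$ be the number of points in $B_u$. The function $1/h$ is smooth on $[-1,1]$, so Leibniz's rule gives $|\widehat\varphi^{(n-1)}(x)|\le c_NT^{n-1}M$ for $|x-u|\le1/T$. Put
$$q(v)=\prod_{v'\in B_u\setminus\{v\}}\frac1{T(v-v')}\quad(v\in B_u),\qquad q(v)=0\quad(v\notin B_u).$$
Then $\sum q(v)\widehat\varphi(v)$ is $T^{1-n}$ times the divided difference of $\widehat\varphi$ on $B_u$. By the Hermite–Genocchi formula, that divided difference is an average of $\widehat\varphi^{(n-1)}/(n-1)!$ over the convex hull of $B_u$. Thus $|\sum q(v)\widehat\varphi(v)|\le c_NM$. Since $\|q\|\ge|q(u)|=\Delta_u$, the claim follows from (9) with $d_u=q/\|q\|$. ∎

## 4. Suboptimal estimator

We start with a scalar problem. Let $W$ have law $N(0,\nu)$ under $P_0$, and let
$$\frac{dP_\theta}{dP_0}=\ell_\theta=\exp(\theta W-\nu\theta^2/2),\qquad\theta\in\mathbb R. \tag{10}$$
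This amounts to observing $\theta$ with a Gaussian error of variance $1/\nu$. Call a real random variable $\theta$ *$\sigma$-small* if it is symmetric, $\mathbf P(\theta=0)\ge\frac12$, and $\mathbf P(|\theta|>x)\le e^{-x^2/\sigma^2}$ for all $x\ge0$.

**Proposition 4.** *If the parameter in (10) is $\sigma$-small and $8\nu\sigma^2\le1$, then every estimator satisfies $\mathbf E|\widetilde\theta-\theta|^2\ge\frac12\mathbf E\theta^2$.*

*Proof.* Let $\pi$ be the law of $\theta$, let $\theta'$ be an independent copy, and let $\bar\theta$ be the posterior mean. We have $\int\ell_x\,d\pi(x)\ge\frac12$ and $\mathbf E_0\ell_x\ell_{x'}=e^{\nu xx'}$. By symmetry,
$$\mathbf E\bar\theta^2=\mathbf E_0\frac{(\int x\ell_x\,d\pi)^2}{\int\ell_x\,d\pi}\le2\,\mathbf E\,\theta\theta'\sinh(\nu\theta\theta').$$
Now use $|\sinh x|\le|x|e^{|x|}$, then $|\theta\theta'|\le(\theta^2+\theta'^2)/2$, and then the Cauchy–Schwarz inequality:
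$$\mathbf E\bar\theta^2\le2\nu\big(\mathbf E\,\theta^2e^{\nu\theta^2/2}\big)^2\le2\,\mathbf E\theta^2\cdot\mathbf E\,\nu\theta^2e^{\nu\theta^2}.$$
The variable $\nu\theta^2$ is stochastically dominated by an exponential variable of mean $1/8$, so the last factor is at most $8/49$. The Bayes risk $\mathbf E\theta^2-\mathbf E\bar\theta^2$ is therefore at least $\frac{33}{49}\mathbf E\theta^2$. ∎

We return to the signal. Proposition 2 provides the statistics
$$y_u=\mathbf y[\psi_u]=a(u)+\xi_u,\qquad\xi_u=\mathbf x[\psi_u].$$
For $z\in\mathbb C^\Lambda$ put
$$\Phi(z)=\sup_{b\in\Theta}\big\|\min(|b|,|z|)\big\|=\sup\{\|b\|:b\in\Theta,\ |b|\le|z|\}.$$
This quantity is familiar from optimal recovery and from the method of hardest rectangles [10, 11], where $z$ is a known noise level. We apply it to the residual and define
$$\widehat a\in\operatorname*{arg\,min}_{b\in\Theta}\Phi(y-b),\qquad\widehat s_T(t)=\sum_{u\in\Lambda}\widehat a(u)e^{iut}. \tag{11}$$

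A measurable minimizer exists. The set $\Theta$ is compact for coordinatewise convergence: it is bounded, and if $a_n\in\Theta$ tend to $a$ coordinatewise, then $\min(|a_n|,|a|)\to|a|$ in $\ell^2$, so $a\in\Theta$. The function $\Phi$ is lower semicontinuous in the same topology. Finally, a lower semicontinuous function on the product of a metrizable space and a compact metrizable space has a Borel minimizer in the second variable [12, Proposition 7.33].

**Proposition 5.** *For all $a\in\Theta$ and $y\in\mathbb C^\Lambda$ we have $\|\widehat a-a\|\le4\Phi(y-a)$.*

*Proof.* Coordinatewise,
$$|\widehat a-a|\le\min\big(|\widehat a|+|a|,\ |y-\widehat a|+|y-a|\big).$$
The right side is at most the sum of the four vectors $\min(|b|,|y-b'|)$, where each of $b,b'$ is $a$ or $\widehat a$. Each has norm at most $\Phi(y-b')\le\Phi(y-a)$. ∎

**An explicit rule for the Sobolev ellipsoid.** Number the frequencies so that the weights $w_k=(1+|u_k|)^\beta$ are nondecreasing. Let $n$ be the largest index, possibly $0$ or $\infty$, with
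$$\sum_{k\le n}w_k^2|y_k|^2\le4C .$$
Keep $y_k$ for $k\le n$, set the other coordinates to zero, and project the result onto $\Theta$ in $\ell^2$. This estimator also satisfies Proposition 5, so it may replace (11) below.

Indeed, $\frac13\xi\mathbf 1_{k\le n}\in\Theta$ by the triangle inequality, whence $\sum_{k\le n}|\xi_k|^2\le9\Phi(\xi)^2$. If there is an index $n+1$, then $\sum_{k\le n+1}w_k^2|\xi_k|^2>C$. Shrinking $\xi\mathbf 1_{k\le n+1}$ until this sum equals $C$ shows that
$$\Phi(\xi)^2\ge C/w_{n+1}^2\ge\sum_{k>n}|a_k|^2 .$$
The squared error is thus at most $10\Phi(\xi)^2$, and the projection does not increase it.

The rule in [1] stops as soon as the sum reaches $C$, and this is too early. Take $\Lambda=\{1,2,\dots\}$, white noise and $T\in\pi\mathbb N$. The empirical Fourier coefficients used in [1] then have errors $\xi_k$ of variance $\varepsilon^2\asymp1/T$. Let
$$a_1=\sqrt C/w_1-\varepsilon,\qquad w_2^2a_2^2=\tfrac12(C-w_1^2a_1^2),\qquad a_k=0\quad(k>2).$$
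The event $\operatorname{Re}\xi_1\ge\varepsilon$ has a fixed positive probability. On it the rule keeps only the first coefficient and loses at least $a_2^2\asymp T^{-1/2}$. The minimax risk is of order $T^{-2\beta/(2\beta+1)}$ by (14) below, so the ratio is unbounded when $\beta>1/2$.

It remains to bound the minimax risk from below by $\mathbf E\Phi(\xi)^2$. We shall condition a product prior on $\Theta$, as Donoho and Johnstone [13] do for $\ell^p$ balls. The splitting into large and small terms in the next proof is borrowed from randomized rounding for knapsack constraints [14].

**Proposition 6.** *Let $\Theta$ be admissible and $\Gamma\subset\Lambda$ finite. Let $\xi$ be a random vector supported in $\Gamma$, with arbitrarily dependent coordinates satisfying*
$$\mathbf P(|\xi_u|>x)\le e^{-x^2/\sigma_u^2},\qquad x\ge0. \tag{12}$$
*Then there is a random vector $\theta$ supported in $\Gamma$, with independent $\sigma_u$-small coordinates, such that*
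$$\mathbf E\Phi(\xi)^2\le16\,\mathbf E\big[\|\theta\|^2\mathbf 1_{\theta\in\Theta}\big].$$
*In case (Q) we also have $\mathbf E\Phi(\xi)^2\le\Phi(\sigma)^2$, where $\sigma=(\sigma_u)$.*

*Proof.* By the selection theorem quoted above, there is a random $b\in\Theta$ with $0\le b\le|\xi|$ and $\|b\|=\Phi(\xi)$.

In case (Q), put $r_u=(\mathbf Eb_u^2)^{1/2}$. Then $r\le\sigma$ by (12), and $r\in\Theta$ by (Q) and closedness. Hence $\mathbf E\Phi(\xi)^2=\|r\|^2\le\Phi(\sigma)^2$. Let the $\theta_u$ be independent, equal to $\pm r_u$ with probability $1/(2e)$ each, and zero otherwise. They are $\sigma_u$-small, $\theta\in\Theta$ always, and $\mathbf E\|\theta\|^2=\|r\|^2/e$.

In case (A), write $b=b'+b''$, where $b'$ keeps the coordinates with $\omega_u(b_u)\le\frac12$ and $b''$ keeps the rest. One of these two random vectors, call it $b^*$, has $\mathbf E\|b^*\|^2\ge\frac12\mathbf E\Phi(\xi)^2$. Let $\eta$ be independent of $b^*$, equal to $\pm1$ with probability $\frac18$ each and zero otherwise. Take independent variables $\theta_u$, with $\theta_u$ distributed as $\eta b_u^*$. They are $\sigma_u$-small.

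The sum $S_u=\sum_{v\ne u}\omega_v(|\theta_v|)$ is independent of $\theta_u$ and has mean at most $\frac14$. So $\mathbf P(S_u\le\frac12)\ge\frac12$. On this event $\theta\in\Theta$ almost surely. For $b^*=b'$ this holds because $\omega_u(|\theta_u|)\le\frac12$. For $b^*=b''$, every nonzero term of $S_u$ exceeds $\frac12$, so $S_u=0$, while $\omega_u(|\theta_u|)\le1$. Therefore
$$\mathbf E\big[\|\theta\|^2\mathbf 1_{\theta\in\Theta}\big]\ge\tfrac12\sum_u\mathbf E\theta_u^2=\tfrac18\mathbf E\|b^*\|^2\ge\tfrac1{16}\mathbf E\Phi(\xi)^2. \qquad ∎$$

**Theorem 1.** *Let $\Lambda$ be a union of $N$ sets with gaps at least $\kappa$, and let $T\ge4\pi N/\kappa$. Let $\Theta$ be admissible and satisfy (5). The estimator (11) uses neither $\mu$ nor $D$, and for every $\mu\in\mathscr K(D)$ it satisfies*
$$R(\widehat s_T,\mathscr L_*)\le c_N(1+1/\kappa)(L^2+D)\,R(T,\mathscr L_*). \tag{13}$$
*In particular, (13) holds for every doubling measure, with $D$ depending only on the doubling constant. In case (Q), moreover,*
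$$R(T,\mathscr L_*)\asymp\sup_{a\in\Theta}\sum_{u\in\Lambda}\min\big(|a(u)|^2,\ \Delta_u^2\mu(J_u)\big), \tag{14}$$
*with constants depending only on $N,\kappa,L,D$.*

*Proof.* Let $A_N$ be a constant that serves in both Propositions 2 and 3, and put $\sigma_u^2=A_N\Delta_u^2m_u^+$. The errors $\xi_u$ are circular Gaussian with variance at most $\sigma_u^2$, so they satisfy (12). By (3) and Proposition 5,
$$R(\widehat s_T,\mathscr L_*)\le cN(1+1/\kappa)\,\mathbf E\Phi(\xi)^2. \tag{15}$$
Define $\gamma>0$ by $\gamma^{-2}=L^2+16A_N^2D$. We claim that every random vector $\xi$ satisfying (12) obeys
$$\mathbf E\Phi(\xi)^2\le32N\gamma^{-2}\inf_{\widetilde a}\sup_{a\in\Theta}\mathbf E\|\widetilde a-a\|^2, \tag{16}$$
where $\widetilde a$ runs over all $\ell^2$-valued estimators based on the full data. By (3), the infimum is at most $R(T,\mathscr L_*)$. So (15) and (16) give (13).

*The prior.* Fix $j$ and a finite set $\Gamma\subset\Lambda_j$. Take the vector $\theta$ that Proposition 6 assigns to $\xi\mathbf 1_\Gamma$. The event $\theta\in\Theta$ contains $\theta=0$ and so has positive probability. Let $\Pi$ be the law of $\theta$ conditioned on this event.

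Under $\Pi$, given the other coordinates, $\theta_u$ has its original law conditioned on a symmetric interval, because $\Theta$ is solid. Such conditioning preserves symmetry, does not decrease the atom at zero and does not increase the tails. Hence this conditional law is $\sigma_u$-small.

Draw $\theta$ from $\Pi$ and set
$$a=\gamma\sum_{u\in\Gamma}\theta_ud_u .$$
The $d_u$, $u\in\Gamma$, are unit vectors supported in the disjoint sets $B_u$. Since $\gamma\le1/L$, condition (5) gives $a\in\Theta$. For any estimator $\widetilde a$, Bessel's inequality yields
$$\|\widetilde a-a\|^2\ge\gamma^2\sum_{u\in\Gamma}|\widetilde\theta_u-\theta_u|^2,\qquad\widetilde\theta_u=\gamma^{-1}\langle\widetilde a,d_u\rangle .$$

*One coordinate.* Fix $u\in\Gamma$. Condition on all $\theta_v$ with $v\ne u$, and subtract their contribution from the data. What remains is
$$\mathbf x[\varphi]+\gamma\theta_u\,l(\varphi),\qquad l(\varphi)=\sum_vd_u(v)\widehat\varphi(v),\quad\varphi\in\mathscr D_T .$$
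Proposition 3 and the definition of $\mathscr K(D)$ give
$$|l(\varphi)|^2\le A_N^2D\sigma_u^{-2}\,\mathbf E|\mathbf x[\varphi]|^2 .$$
So the closed complex span of the variables $\mathbf x[\varphi]$ contains a $Z$ with $\mathbf E\,\mathbf x[\varphi]\overline Z=l(\varphi)$ and $\mathbf E|Z|^2\le A_N^2D\sigma_u^{-2}$. Put $W=2\gamma\operatorname{Re}Z$. By circular symmetry,
$$\mathbf E\,\mathbf x[\varphi]W=\gamma\,l(\varphi),\qquad\nu=\mathbf EW^2=2\gamma^2\mathbf E|Z|^2\le\frac1{8\sigma_u^2}.$$
By the Cameron–Martin formula, the likelihood ratio of the remaining data is (10) with $\theta=\theta_u$. Proposition 4 applies, and averaging over the other coordinates gives $\mathbf E|\widetilde\theta_u-\theta_u|^2\ge\frac12\mathbf E_\Pi\theta_u^2$.

*Summation.* It follows that
$$\sup_{a\in\Theta}\mathbf E\|\widetilde a-a\|^2\ge\frac{\gamma^2}2\mathbf E_\Pi\|\theta\|^2\ge\frac{\gamma^2}2\mathbf E\big[\|\theta\|^2\mathbf 1_{\theta\in\Theta}\big]\ge\frac{\gamma^2}{32}\mathbf E\Phi(\xi\mathbf 1_\Gamma)^2 .$$
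Let $\Gamma$ increase to $\Lambda_j$ and use monotone convergence. Since $\Phi(\xi)^2\le\sum_j\Phi(\xi\mathbf 1_{\Lambda_j})^2$, this proves (16). The assertion on doubling measures follows from Proposition 1.

*Formula (14).* By (6), the right side of (14) is comparable to $\Phi(\sigma)^2$. The upper bound follows from (15) and the last assertion of Proposition 6, with $\Gamma$ increasing to $\Lambda$. For the lower bound, apply (16) to the vector that equals $\sigma$ with probability $1/e$ and zero otherwise. ∎

**Examples.** Let $\Theta$ be a fixed Sobolev ellipsoid with $\beta>0$, and let $T\to\infty$. In both examples the rate follows from (14) and is attained without knowledge of $\mu$.

1. Let $\Lambda=\mathbb Z$ and $f(x)=|\sin\pi x|^\alpha$ with $\alpha>-1$. This density is doubling and $\mu(J_u)\asymp T^{-1-\alpha}$, so
$$R(T,\mathscr L_*)\asymp T^{-2\beta(1+\alpha)/(2\beta+1)}.$$
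For $\alpha\ge1$, condition (1) fails on every interval centred at a point of $\Lambda$.

2. Let $\Lambda=\{k,\ k+k^{-\delta}:k\ge2\}$ with $\delta>0$, and let the noise be white. The gaps tend to zero, but Theorem 1 applies with $N=2$. On the $k$th pair $\Delta_u^2\mu(J_u)\asymp T^{-1}+k^{2\delta}T^{-3}$, so
$$R(T,\mathscr L_*)\asymp T^{-2\beta/(2\beta+1)}+T^{-6\beta/(2\beta+2\delta+1)}.$$
The usual rate survives exactly when $\delta\le2\beta+1$.

**Real observations.** Suppose that $\Lambda=-\Lambda$, that $\mathscr L_*$ consists of the real signals with coefficients in a Sobolev ellipsoid, and that the noise is real with $\mu\in\mathscr K(D)$. Then $\operatorname{Re}\widehat s_T$ satisfies (13). Indeed, the errors $\xi_u$ satisfy (12) with $\sigma_u$ computed for $2\mu$, and (15) is unchanged. The complex model with measure $2\mu$ consists of two independent real models, for $\operatorname{Re}s$ and $\operatorname{Im}s$. So its infimum in (16) is at most twice the real minimax risk.

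## 5. Necessity of the doubling condition

For a fixed $\Lambda$, Theorem 1 needs less than doubling. If the bound is to be uniform in $\Lambda$ and $T$, doubling is necessary for our estimator, and no other fixed smooth window removes the need for it. We make no such claim about arbitrary estimators.

**Theorem 2.** *For a nonzero measure $\mu$ of at most polynomial growth, the following are equivalent.*

*(i) The measure $\mu$ is doubling.*

*(ii) There is an $M$ such that the estimator (11) satisfies $R(\widehat s_T,\mathscr L_*)\le M\,R(T,\mathscr L_*)$ for every $\kappa\ge1$, every $\Lambda$ with gaps at least $\kappa$, every admissible $\Theta$ and every $T\ge4\pi/\kappa$.*

*(iii) There are an $M$ and a smooth function $\chi$, compactly supported in $(-1,1)$ with $\widehat\chi(0)=1$, such that for all $u\in\mathbb R$ and $T>0$,*
$$\int|\widehat\chi(T(x-u))|^2d\mu(x)\le M\inf\Big\{\int|\widehat\varphi|^2d\mu:\ \varphi\in\mathscr D_T,\ \widehat\varphi(u)=1\Big\}.$$

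*Proof.* (i) implies (ii) by Theorem 1 with $N=L=1$.

Assume (ii) and take $\Lambda=\{u\}$. Then $\kappa$ is arbitrary, so every $T>0$ is allowed, and $\widehat\psi_u(x)=h(T(x-u))$. Let $\Theta$ be the disc of radius $r$. We have $\widehat a=y$ whenever $|y|\le r$, so the risk at $a=0$ is at least $\mathbf E\big[|\xi_u|^2\mathbf 1_{|\xi_u|\le r}\big]$. On the other hand, if $\widehat\varphi(u)=1$, the projection of $\mathbf y[\varphi]$ onto the disc has risk at most $\int|\widehat\varphi|^2d\mu$. Letting $r\to\infty$ gives (iii) with $\widehat\chi=h$.

Assume (iii). Let $\chi$ be supported in $[-1+\delta,1-\delta]$, and put $H=|\widehat\chi|^2$. By (8), there is an $A$ with $h(\delta z)^2\le1/(2M)$ for $|z|>A$. Apply (iii) to the function $\varphi\in\mathscr D_T$ with
$$\widehat\varphi(x)=\widehat\chi(T(x-u))\,h(\delta T(x-u)).$$
The region $T|x-u|>A$ contributes to the right side at most half of the left side. Hence
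$$\int H(T(x-u))\,d\mu(x)\le2M\sup H\cdot\mu\{x:T|x-u|\le A\}.$$
Replace $u$ by $u+z/T$ and integrate over $|z|\le1$. With $H_1(x)=\int_{-1}^1H(x-z)\,dz$, this gives
$$\int H_1(T(x-u))\,d\mu(x)\le4M\sup H\cdot\mu\{x:T|x-u|\le A+1\}.$$
The function $H_1$ is continuous and strictly positive, because $\widehat\chi$ is entire and not identically zero. It is therefore bounded below by a positive constant on $|x|\le2(A+1)$. Thus $\mu(2I)\le K_0\mu(I)$ for $I=\{x:T|x-u|\le A+1\}$, with $K_0$ independent of $u$ and $T$. Every closed interval has this form. ∎

## References

1. V. Solev, Estimation of function from noisy data, SAPS VII, Le Mans, 2009.
2. V. N. Solev, Adaptive estimation of function observed in Gaussian stationary noise, *Zap. Nauchn. Sem. POMI* 454 (2016), 261–275.
3. V. N. Solev, A local version of the Muckenhoupt condition and the accuracy of estimation of the unknown pseudo periodic function in stationary noise, ibid. 466 (2017), 289–299.
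4. V. N. Solev, Estimation of function in Gaussian stationary noise: new spectral condition, ibid. 474 (2018), 222–232.
5. V. N. Solev, ibid. 495 (2020), 277–290; 505 (2021), 282–293; 526 (2023), 193–206; 535 (2024), 255–268; 544 (2025), 314–328.
6. S. V. Reshetov, Minimax risk for quadratically convex sets, ibid. 368 (2009), 181–189.
7. A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* 41 (1936).
8. G. Mastroianni, V. Totik, Weighted polynomial inequalities with doubling and $A_\infty$ weights, *Constr. Approx.* 16 (2000).
9. C. Baiocchi, V. Komornik, P. Loreti, Ingham–Beurling type theorems with weakened gap conditions, *Acta Math. Hungar.* 97 (2002).
10. D. Donoho, R. Liu, B. MacGibbon, Minimax risk over hyperrectangles, and implications, *Ann. Statist.* 18 (1990).
11. D. Donoho, De-noising by soft-thresholding, *IEEE Trans. Inform. Theory* 41 (1995).
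12. D. Bertsekas, S. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.
13. D. Donoho, I. Johnstone, Minimax risk over $\ell_p$-balls for $\ell_q$-error, *Probab. Theory Related Fields* 99 (1994).
14. C. Chekuri, J. Vondrák, R. Zenklusen, Submodular function maximization via the multilinear relaxation and contention resolution schemes, *SIAM J. Comput.* 43 (2014).
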